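# The Binary Multi-Way Relay Channel with Worst-Case Uplink Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the common-rate capacity of the restricted $L$-user binary multi-way relay channel when a jammer sees the sum of the users' codewords and flips up to a fraction $\rho\in(0,1/2)$ of its bits. The users have private but no shared randomness. The downlinks remain binary-symmetric, and the weakest has capacity $D>0$. For a causal relay, we prove that the random-noise capacity formula remains valid if and only if the downlinks are noiseless, and we find the exact slope of the capacity at $D=0$. For a relay that hears the whole block before transmitting, we find the exact capacity whenever $D$ is below an explicit positive threshold that depends on $\rho$. It equals $D/((L-1)\ell)$, where $\ell=1,3,5,\dots$ jumps at $\rho=1/4,\,5/16,\,11/32,\dots$. In the coding strategy, the relay forwards a list of candidate functions, which the users authenticate.

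## 1 Introduction

We study how far the capacity theorem for the binary multi-way relay channel (MWRC) extends from random to worst-case uplink errors. Ong, Johnson and Kellett [1] proved that, with uplink cross-over probability $\rho$ and weakest downlink capacity $D$, the common-rate capacity is

$$\frac{\min\{1-H(\rho),\,D\}}{L-1}. \tag{1}$$

We let a jammer who sees the noiseless uplink signal choose the errors. For a causal relay and $0<\rho<1/2$, we show that the capacity falls strictly below (1) whenever $0<D<1$. It nevertheless stays positive for a store-and-forward relay, and for weak downlinks we determine it exactly. For example, when every noise level is $1/4$, the capacity with such a relay is one third of (1).

Formula (1) was extended to finite fields and unequal rates in [2], still with random noise. The closest work on jamming is by Jaggi and Langberg [3]. They showed that two users who both observe the jammed sum directly can each send at rate $1-H(\rho)$, so that the jammer does no more harm than random noise. This is the case $L=2$, $D=1$ of our problem. A real-valued version was studied in [4]. Neither paper has a relay bottleneck. Pereg and Steinberg [5] studied relay channels whose jammer does not see the signal.

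In the functional-decode-forward strategy of [1], the relay removes the uplink noise. A jammer can prevent this by steering the received word close to several codewords at once. Only the users can tell which one is real, so the relay must spend downlink rate on all of them. The number of candidates is governed by Blinovsky's zero-rate list-decoding thresholds [6] (see also [7]). We prove that no coding strategy avoids this cost, and we give a strategy that meets it for weak downlinks.

Section 2 gives the model. Section 3 proves the upper bounds. Section 4 presents the coding strategy and the capacity results, and Section 5 states what remains open.

## 2 Channel Model

The jammed $L$-user binary MWRC, $L\ge2$, is specified as follows. Logarithms are to base 2, and $d(\cdot,\cdot)$ is the Hamming distance.

- User $i$ has a uniform $k$-bit message $W_i$ and finitely many private random bits, all independent. Its codeword $X_i\in\{0,1\}^n$ depends only on these, so the users are *restricted* as in [1].

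- The relay receives $Y_0=S\oplus E_0$, where $S=X_1\oplus\cdots\oplus X_L$. The jammer knows the code, sees all of $S$, and chooses $E_0$, possibly at random, with weight at most $\rho n$.

- The relay sends $X_0\in\{0,1\}^n$. User $i$ receives it through an independent binary-symmetric channel with cross-over probability $\rho_i<1/2$. We set $D=\min_{1\le i\le L}(1-H(\rho_i))$.

We assume $0<\rho<1/2$ throughout. Under *causal timing*, each relay symbol depends only on earlier received symbols. Under *block timing*, $X_0$ may depend on all of $Y_0$. The relay may randomize. With random noise, both timings have capacity (1).

A rate $R$ is achievable if there are codes with $n\to\infty$ and $\liminf k/n\ge R$ for which the probability that some user decodes some message wrongly tends to zero, uniformly over jammers. Let $C_c$ and $C_b$ be the capacities under causal and block timing. We write

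$$\Gamma_c=(L-1)C_c\ \le\ \Gamma_b=(L-1)C_b .$$

The results involve the following constants. For $N\sim\mathrm{Bin}(t,x)$, let

$$r_t(x)=\tfrac1t\,\mathbb E\min\{N,t-N\},\qquad \tau_t=r_t(1/2).$$

The mean absolute value of a simple random walk gives $\tau_1=0$ and

$$\tau_{2j}=\tau_{2j+1}=\frac12-\binom{2j}{j}2^{-2j-1}\qquad(j\ge1).$$

Thus $\tau_3=1/4$, $\tau_5=5/16$, $\tau_7=11/32$, and $\tau_t\uparrow1/2$. Let $\ell=\ell(\rho)$ be the largest $t$ with $\tau_t\le\rho$. It is odd.

Let $\kappa$ be the piecewise linear function through the points $(\tau_t,1/t)$ with $t$ odd, and set $\kappa=0$ on $[1/2,\infty)$. For instance, $\kappa(\rho)=1-8\rho/3$ for $\rho\le1/4$. The slope on $[\tau_{t+2},\tau_{t+4}]$ is $(t+3)/(t+4)$ times the negative slope on $[\tau_t,\tau_{t+2}]$, so $\kappa$ is convex.

## 3 Upper Bounds to the Common-Rate Capacity

For $t\ge2$, let $\alpha_t(n)$ be the largest size of a subset of $\{0,1\}^n$ with at most $t-1$ words in every ball of radius $\rho n$. Put $R_t(\rho)=\limsup_n\frac1n\log\alpha_t(n)$.

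**Theorem 1.** *The jammed binary MWRC satisfies the following bounds.*

*(a) $\Gamma_b\le D/\ell$ and $\Gamma_c\le\kappa(\rho)D$.*

*(b) $\Gamma_b\le1-H(\rho)$, with strict inequality if $D<1$.*

*(c) $\Gamma_b\le\big(D+(t-1)R_t(\rho)\big)/t$ for every $t\ge2$.*

Fix a sequence of codes with vanishing error probability, and a user whose downlink has capacity $D$. Let $U$ be this user's message and random bits, and let $\bar W$ be the other users' messages. Let $\Omega$ consist of all users' messages and random bits.

All three parts use a *replica experiment*, a signal-dependent form of list symmetrization [8]. Take jointly distributed words $S^1,\dots,S^t,M$, where each $S^j$ has the law of $S$. Given these, independently draw each $\Omega^j$ from the law of $\Omega$ given $S=S^j$. This defines $U^j$ and $\bar W^j$. Feed $M$ to the relay, and let $Y$ be the word that the fixed user receives.

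Call replica $j$ *plausible* if $\Pr\{d(S^j,M)>\rho n\}\to0$. In that case, a jammer can sample $M$ from its law given $S^j=S$ and use $E_0=S\oplus M$ whenever the budget allows. This reproduces the law of $(\Omega^j,Y)$ up to total variation $o(1)$. By Fano's inequality,

$$H(\bar W^j\mid U^j,Y)=o(n)\quad\text{for every plausible }j. \tag{2}$$

**Lemma 1.** *If $t$ is fixed and all $t$ replicas are plausible, then*

$$t(L-1)k\le nD+\Delta+o(n),\qquad\text{where }\Delta=tH(S)-H(S^1,\dots,S^t).$$

*Proof.* By (2),

$$H(\bar W^{1:t}\mid U^{1:t})\le I(\bar W^{1:t};Y\mid U^{1:t})+o(n)\le nD+o(n).$$

The quantity $\Delta$ is the divergence between the law of $S^{1:t}$ and the product of its marginals. Data processing therefore gives $H(\bar W^{1:t},U^{1:t})\ge tH(\bar W,U)-\Delta$. Subtract $H(U^{1:t})\le tH(U)$, and use $H(\bar W\mid U)=(L-1)k$. □

To prove plausibility, we use the pinning lemma of [9, 10]. Subscripts $a,c$ denote coordinates.

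**Lemma 2.** *Let $V_0$ be jointly distributed with $S$. There is a set $\mathcal P$ of at most $\sqrt n$ coordinates with the following property. Put $V=(V_0,S_{\mathcal P})$, and draw $S^1,\dots,S^t$ independently from the law of $S$ given $V$. If each $g_a\in[0,1]$ is a function of $(S_a^1,\dots,S_a^t)$, then*

$$\mathbb E\,\mathrm{Var}\Big(\frac1n\sum_a g_a\,\Big|\,V\Big)\le\sqrt t\,n^{-1/4}.$$

*Proof.* Let $m=\lceil\sqrt n\rceil$. For any coordinates $a,c_1,\dots,c_m$, the chain rule gives

$$\sum_{j=1}^m I(S_a;S_{c_j}\mid V_0,S_{c_1},\dots,S_{c_{j-1}})\le1.$$

Average over all choices of coordinates. Some $j$ and some $\mathcal P=\{c_1,\dots,c_{j-1}\}$ then satisfy $n^{-2}\sum_{a,c}I(S_a;S_c\mid V)\le1/m$. Pinsker's inequality gives $\mathbb E|\mathrm{Cov}(g_a,g_c\mid V)|\le\sqrt{t\,I(S_a;S_c\mid V)}$. Average over $a,c$ and apply Jensen's inequality. □

Suppose that $t$ is odd and $M_a$ is the majority of $S^1_a,\dots,S^t_a$. By symmetry among the replicas,

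$$\Pr\{S_a^j\ne M_a\mid V\}=r_t\big(\Pr\{S_a=1\mid V\}\big)\le\tau_t. \tag{3}$$

To see the inequality, compare the laws of $\min\{N,t-N\}$ under $\mathrm{Bin}(t,x)$ and $\mathrm{Bin}(t,1/2)$. Their likelihood ratio at $u$ is $2^{t-1}[x^u(1-x)^{t-u}+x^{t-u}(1-x)^u]$, which is nonincreasing for $u\le t/2$. The first law therefore has mean at most that of the second.

*Proof of Theorem 1(a).* Under block timing, set $\lambda=0$. Under causal timing, define $\lambda\in[0,1)$ by $\rho=\lambda\tau_{\ell+2}+(1-\lambda)\tau_\ell$.

Fix a small $\gamma>0$, with $\gamma<\lambda$ if $\lambda>0$. Let $V_0$ be the first $\lfloor\gamma n\rfloor$ bits of $S$, and draw $\ell+2$ replicas as in Lemma 2. Then $H(V)\le\gamma n+o(n)$. On the first $\lfloor\lambda n\rfloor$ coordinates, let $M$ be the majority of all $\ell+2$ replicas. Elsewhere, let it be the majority of the first $\ell$.

The first $\ell$ replicas are plausible. If $\ell=1$ and $\lambda=0$, this holds because $M=S^1$. Otherwise, the bound (3) is at least $1/4$ on each of the first $\lfloor\gamma n\rfloor$ coordinates, where the replicas in fact agree. Hence

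$$\mathbb E[d(S^j,M)\mid V]\le(\rho-\gamma/4)n+O(1)\qquad(j\le\ell),$$

and Lemma 2 gives plausibility.

Let $Y'$ be the first $\lfloor\lambda n\rfloor$ bits of $Y$, and put $f(s)=I(\Omega^{1:s};Y'\mid V)$. Under block timing, $Y'$ is empty. Under causal timing, it is generated from the part of $M$ that treats all replicas alike. In both cases, the $\ell+2$ replicas are exchangeable given $(V,Y')$. They are also independent given $V$. The increments

$$f(s)-f(s-1)=I(\Omega^s;Y',\Omega^{1:s-1}\mid V)$$

are therefore nondecreasing, and

$$f(\ell)\le\frac{\ell}{\ell+2}f(\ell+2)\le\frac{\ell}{\ell+2}\lambda nD.$$

Using (2), we obtain

$$\begin{aligned}
\ell\big((L-1)k-H(V)\big)&\le H(\bar W^{1:\ell}\mid U^{1:\ell},V)\\
&\le I(\Omega^{1:\ell};Y\mid V)+o(n)\\
&\le f(\ell)+(1-\lambda)nD+o(n).
\end{aligned}$$

Divide by $\ell n$, let $n\to\infty$, and then let $\gamma\to0$. The resulting bound is $D\big(\frac{\lambda}{\ell+2}+\frac{1-\lambda}{\ell}\big)$, which gives both claims. □

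*Proof of Theorem 1(b).* Let $Z^{(p)}$ be $S$ passed through a binary-symmetric channel with cross-over probability $p$. For $p<\rho$, the jammer can produce $Z^{(p)}$ with probability $1-o(1)$. By Fano's inequality,

$$(L-1)k\le H(Z^{(p)})-nH(p)+o(n). \tag{4}$$

Hence $\Gamma_b\le1-H(\rho)$.

Suppose that equality holds. We show that $D=1$, by constructing plausible replicas that together nearly determine an almost uniform $n$-bit word. By a diagonal argument, we may assume $(L-1)k/n\to1-H(\rho)$. Since $H(Z^{(p)})$ is nondecreasing for $p\le1/2$, (4) shows that $Z=Z^{(\rho)}$ has entropy $n-o(n)$.

Fix an odd $t$. We have $r_t(\rho)<\rho$, because $\min\{N,t-N\}\le N$ with strict inequality at $N=t$. Put $q_0=(1+2\rho)/4$, and choose $q\in(\rho,q_0]$ with $r_t(q)<\rho$. As in the Elias-type bound of [6], we will draw codewords at relative distance about $q$ from a point and then re-centre at their majority.

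Define $\theta>0$ by $1-2q=(1-\theta)(1-2\rho)$. Obtain $Z'$ from $Z$ by independently replacing each bit, with probability $\theta$, by a fair bit. Then $(S,Z')$ has the law of $(S,Z^{(q)})$. Apply Lemma 2 with $V_0=Z'$, and let $M$ be the majority of the $t$ replicas.

*Step 1: the other coordinates say little about $S_a$.* Give the coordinates independent uniform labels in $[0,1]$, and let $\mathcal A$ be the set with labels at most $1-\theta$. The chain rule, taken in label order, gives

$$o(n)=n-H(Z\mid S_{\mathcal P})\ge\sum_{a\notin\mathcal A}\big[1-H(Z_a\mid Z_{\mathcal A},S_{\mathcal P})\big].$$

The event $a\notin\mathcal A$ has probability $\theta$ and is independent of $\mathcal A\setminus\{a\}$. The word $Z'_{-a}$, which omits coordinate $a$, can be generated from $\mathcal A\setminus\{a\}$ and $Z_{\mathcal A\setminus\{a\}}$. Averaging over the labels therefore gives

$$\theta\sum_a\big[1-H(Z_a\mid Z'_{-a},S_{\mathcal P})\big]=o(n).$$

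Let $\mu_a=\mathbb E[(-1)^{S_a}\mid Z'_{-a},S_{\mathcal P}]$. The corresponding conditional mean of $(-1)^{Z_a}$ is $(1-2\rho)\mu_a$. Since $1-H(\frac{1+x}2)\ge x^2/2$, we get $\frac1n\sum_a\mathbb E\mu_a^2\to0$.

*Step 2: the replicas are plausible.* Put $\xi_a=(-1)^{Z'_a}\mu_a$. Bayes' rule gives

$$x_a:=\Pr\{S_a\ne Z'_a\mid V\}=\frac{q(1-\xi_a)}{1+(1-2q)\xi_a}.$$

Thus $\frac1n\sum_a\mathbb E|x_a-q|\to0$. Now use the equality in (3), the symmetry $r_t(x)=r_t(1-x)$, and Lemma 2. They show that $d(S^j,M)/n\to r_t(q)<\rho$ in probability.

*Step 3: the replicas nearly determine $Z'$.* Let $\beta_t(x)=\Pr\{\mathrm{Bin}(t,x)>t/2\}$. Then $\Pr\{M_a\ne Z'_a\mid V\}=\beta_t(x_a)$, so $H(Z'\mid M)\le nH(\beta_t(q))+o(n)$. Also $H(Z')=n-o(n)$. Since the replicas are independent given $V$,

$$\begin{aligned}
\Delta&=tI(S;V)-I(S^{1:t};V)\\
&\le tn(1-H(q))-n\big(1-H(\beta_t(q))\big)+o(n).
\end{aligned}$$

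Lemma 1 and $H(q)>H(\rho)$ now give $D\ge1-H(\beta_t(q))\ge1-H(\beta_t(q_0))$. Letting $t\to\infty$ yields $D=1$. □

*Proof of Theorem 1(c).* Call a $t$-tuple of words, with repetitions allowed, *close* if it lies in a ball of radius $\rho n$. Put $N=2(t-1)\alpha_t(n)$.

Take $N$ independent samples from any distribution on $\{0,1\}^n$, and delete one sample from each close set of $t$ samples. At most $\alpha_t(n)$ distinct words remain, each at most $t-1$ times. So there were at least $N/2$ close sets. Taking expectations shows that $t$ independent samples are close with probability at least $N^{1-t}$.

Let $P$ be the law of $S$, and put $c=(nN)^{t-1}$. Consider symmetric measures $\nu\le cP^{\otimes t}$ on close tuples whose marginal satisfies $\nu_1\le P$. Choose one of maximal mass, and let $\mathcal U=\{x:\nu_1(x)<P(x)\}$. By maximality, $\nu=cP^{\otimes t}$ on the close tuples in $\mathcal U^t$. Applying the previous paragraph to $P$ conditioned on $\mathcal U$ gives

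$$P(\mathcal U)\ge\nu(\mathcal U^t)\ge c\,P(\mathcal U)^tN^{1-t}.$$

The mass $\eta$ missing from $\nu$ therefore satisfies $\eta\le P(\mathcal U)\le1/n$.

Draw $S^{1:t}$ from $\nu+\eta\big((P-\nu_1)/\eta\big)^{\otimes t}$, omitting the second term if $\eta=0$. Each marginal is $P$. When the tuple is close, let $M$ be the centre of a ball containing it. All replicas are then plausible. Convexity of divergence gives

$$\Delta\le(1-\eta)\log\frac c{1-\eta}+t\eta\log\frac1\eta\le(t-1)\log\alpha_t(n)+O(\log n).$$

Lemma 1 completes the proof. □

## 4 Functional-List-Forward

In [1], the users share a linear code and the relay decodes the functions $W_l\oplus W_{l+1}$. For $\rho\ge1/4$, the Plotkin bound makes this impossible at any positive rate. We keep these functions, but let the relay forward a bounded list of candidates.

The users prune the list with the algebraic manipulation detection tag of Cramer et al. [11]. Pruning a list by authentication goes back to [12, 13], and He and Yener [14] used such tags against an untrusted relay. That the users' signals hide one another from the jammer is the insight of [3]. The additional task here is to describe the list with as few downlink bits as possible.

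### 4.1 Coding Strategy

#### 4.1.1 Uplink

Suppose that each user $i$ holds a $b$-bit block $w_i$. Put $s=\lceil\sqrt b\rceil$, and let $e$ be the least odd integer with $es\ge b$. View a block $w$ as $(w^{(1)},\dots,w^{(e)})\in\mathbb F_{2^s}^e$. Its tag under the key $K\in\mathbb F_{2^s}$ is

$$\varphi(w,K)=K^{e+2}+\sum_{u=1}^e w^{(u)}K^u .$$

Each user forms a *packet* of $b'=(L-1)b+2sL(L-1)$ bits with the following fields.

- There are $L-1$ data fields. Users $l$ and $l+1$ write their blocks in field $l$.

- There is a check field for each ordered pair $(j,i)$ of distinct users. User $j$ writes $(K_{ji},\varphi(w_j,K_{ji}))$ with a fresh uniform key. User $i$ writes a fresh uniform $2s$-bit pad.

All other entries are zero. The users encode their packets with a common generator matrix $G$. The jammer then sees only $vG$, where $v$ is the sum of the packets. Because of the pads, $v$ is independent of all keys, for every value of the blocks.

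#### 4.1.2 Downlink

The relay describes a list of candidates for $v$ using a channel code of rate below $D$. All users can decode such a code with vanishing maximal error probability.

For each candidate, user $i$ solves the data fields for the other blocks, starting from $w_i$ as in [1]. It removes its pad from every field $(j,i)$, and accepts the candidate if all $L-1$ tags match. The true sum is always accepted.

**Lemma 3.** *A candidate produced by the relay is accepted by user $i$ with a wrong value of $w_j$ with probability at most $(e+1)2^{-s}$.*

*Proof.* Condition on the blocks, on $v$, and on the candidate. The key $K=K_{ji}$ remains uniform. The errors $\delta_w,\delta_K,\delta_\varphi$ in the recovered block, key and tag are now fixed. Acceptance requires

$$\varphi(w_j+\delta_w,K+\delta_K)-\varphi(w_j,K)-\delta_\varphi=0.$$

This polynomial in $K$ has degree at most $e+1$. If $\delta_K\ne0$, its coefficient of $K^{e+1}$ is $\delta_K$, since $e$ is odd. If $\delta_K=0$, it is nonzero because $\delta_w\ne0$. It therefore has at most $e+1$ roots. □

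As $b\to\infty$, a list of bounded size thus yields no wrong block, with probability tending to one. It yields the correct blocks whenever it contains $v$.

### 4.2 Sufficient Conditions under Block Timing

Let $m_t=\min\{N,t-N\}$ with $N\sim\mathrm{Bin}(t,1/2)$, and define

$$J_t(x)=\sup_{z\ge0}\big\{-ztx-\log\mathbb E\,2^{-zm_t}\big\}\ \ge0.$$

We use two estimates:

$$J_t(x)\ge\frac{2t}{\ln2}(\tau_t-x)^2\qquad(x\le\tau_t), \tag{5}$$

$$J_t(x)\ge t(1-H(x))-1\qquad(0<x<1/2). \tag{6}$$

For (5), note that $m_t$ is a function of $t$ fair bits, each of which changes it by at most one. The bounded-differences inequality gives $\ln\mathbb E\exp(-u(m_t-t\tau_t))\le u^2t/8$, and we optimize over $u$. For (6), use $\mathbb E2^{-zm_t}\le2\big((1+2^{-z})/2\big)^t$ with $2^{-z}=x/(1-x)$.

As is usual for random linear codes [15], we count only independent tuples. Let $G$ be a uniformly random $k'\times m$ binary matrix. Call an affinely independent tuple $(v_1,\dots,v_t)$ *$x$-tight* if $\sum_jd(v_jG,y)\le txm$ for some $y$.

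**Lemma 4.** *The expected number of $x$-tight $t$-tuples is at most $2^{tk'-mJ_t(x)}$.*

*Proof.* The minimum of $\sum_jd(v_jG,y)$ over $y$ is the sum, over coordinates, of the number of minority bits. These numbers depend only on the words $(v_j\oplus v_1)G$, $j\ge2$, which are independent and uniform. They are therefore $m$ independent copies of $m_t$. Apply the Chernoff bound and sum over tuples. □

The relay forwards the *affine hull* of its list, and names it by its index among all hulls that can occur. We show that this succeeds if

$$(L-1)R<F(\rho,D):=\inf_{t\ge1}\frac{D+J_t(\rho)}t. \tag{7}$$

Use one packet with $b=k=\lfloor nR\rfloor$, and a $b'\times n$ matrix $G$. For some $\epsilon>0$ and all large $n$, we have $b'/n\le F(\rho,D)-\epsilon$. By Lemma 4, the expected number of $\rho$-tight $t$-tuples is at most $2^{n(D-t\epsilon)}$.

Put $T=\lceil2/\epsilon\rceil$. By Markov's inequality, for large $n$ some $G$ has at most $2^{n(D-\epsilon)+2}$ tight tuples in total, and none with $t>T$. Fix such a $G$.

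The list $\{v':d(v'G,Y_0)\le\rho n\}$ contains $v$. A maximal affinely independent subset of it is a tight tuple that spans its affine hull. Hence at most $2^{n(D-\epsilon)+2}$ hulls can occur, and each has at most $2^{T-1}$ points. The downlink can carry the index of the hull, and Lemma 3 shows that $R$ is achievable.

### 4.3 Sufficient Conditions under Causal Timing

A causal relay works frame by frame, and the jammer may divide its budget unevenly among the frames. The relay responds by giving more downlink rate to candidates that lie nearer to the received word.

Put $\sigma=\sqrt{D\ln2/2}$, and suppose that $\rho+\sigma<1/2$. Let $g$ be a supporting line of $\kappa$ at $\rho+\sigma$. It is decreasing, and $g(\tau_t)\le\kappa(\tau_t)\le1/t$ for every $t\ge1$.

Fix $r<D$ and large integers $B,Q$. Split the block into $B$ frames of length $m$, and let $b$ be the largest integer with $Qb'\le rm$. In each of the first $B-1$ frames, every user concatenates $Q$ packets and encodes them with a $Qb'\times m$ matrix $G$.

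By (5) and Lemma 4, the expected number of $(\tau_t-\sigma)$-tight $t$-tuples is at most $2^{-tm(D-r)}$. For large $m$, we can therefore fix a $G$ with no such tuple for any $t$.

Given a received frame $y$, assign each $v'\in\{0,1\}^{Qb'}$ the weight

$$\omega(v')=g\big(d(v'G,y)/m+\sigma\big).$$

Since $g$ is affine and decreasing, every affinely independent tuple satisfies

$$\sum_{j=1}^t\omega(v_j)\le t\,g(\tau_t)\le1. \tag{8}$$

For $1\le u\le Q$, let $\Lambda_u=\{v':\omega(v')\ge u/Q\}$. Choose a maximal affinely independent subset of $\Lambda_Q$, and extend it successively to such subsets of $\Lambda_{Q-1},\dots,\Lambda_1$. In the next frame, the relay sends, for each $u$, the $u$-th packet of every vector chosen for $\Lambda_u$.

A chosen vector $v'$ contributes at most $Q\omega(v')$ packets. By (8), at most $Q$ packets are sent. With their labels they occupy at most $rm+O(1)$ bits, which the downlink can carry.

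The users take the affine hull of the packets labelled $u$ as the list for packet $u$. This list has at most $2^Q$ elements. It contains the true packet sum whenever the true frame sum lies in $\Lambda_u$. If a fraction $x$ of the frame was flipped, this happens for at least $Qg(x+\sigma)-1$ values of $u$.

The flipped fractions add up to at most $B\rho$. Hence at least

$$N=\Big\lfloor(B-1)\Big(Q\,g\big(\tfrac{B\rho}{B-1}+\sigma\big)-1\Big)\Big\rfloor$$

of the $(B-1)Q$ lists contain the true packet sum. All keys are independent of all packet sums, so Lemma 3 applies to every list. With probability tending to one as $m\to\infty$, each user obtains at least $N$ blocks of every other user, and no wrong block.

Let each user's blocks be the symbols of a Reed–Solomon encoding of its message, of length $(B-1)Q$ and dimension $N$ over $\mathbb F_{2^b}$. All messages are then recovered, and $(L-1)k/n\to rN/(BQ)$. Letting $B,Q\to\infty$ and $r\to D$ gives

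$$\Gamma_c\ge\kappa(\rho+\sigma)D. \tag{9}$$

This bound is trivial when $\rho+\sigma\ge1/2$.

### 4.4 Achievable Rates and the Capacity

Define

$$D^*(\rho)=\inf_{t>\ell}\frac{\ell\,J_t(\rho)}{t-\ell}.$$

By (5), $D^*(\rho)\ge\frac{2\ell}{\ln2}(\tau_{\ell+1}-\rho)^2>0$.

**Theorem 2.** *For the jammed binary MWRC with $L\ge2$, $0<\rho<1/2$ and $0<D\le1$, the following hold.*

*(a) If $D\le D^*(\rho)$, then*

$$C_b=\frac{D}{(L-1)\,\ell(\rho)}.$$

*(b) Under causal timing,*

$$\kappa\big(\rho+\sqrt{D\ln2/2}\big)D\ \le\ (L-1)C_c\ \le\ \kappa(\rho)D.$$

*In particular, $C_c/D\to\kappa(\rho)/(L-1)$ as $D\to0$.*

*(c) $C_c$ equals the random-noise capacity (1) if and only if $D=1$. Likewise, $C_b=(1-H(\rho))/(L-1)$ if and only if $D=1$.*

*Proof of Theorem 2.* For (a), we show that every term in (7) is at least $D/\ell$. For $t\le\ell$, this follows from $J_t\ge0$. For $t>\ell$, it follows from $D\le D^*(\rho)$. Theorem 1(a) gives the matching upper bound.

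Part (b) combines (9) with Theorem 1(a).

For (c), first let $D<1$. Theorem 1 gives $\Gamma_c\le\Gamma_b<1-H(\rho)$ and $\Gamma_c\le\kappa(\rho)D<D$.

Now let $D=1$, and take $\rho'\in(\rho,1/2)$. The users apply the code of Sec. 4.2 with length $n-1$ and error fraction $\rho'$. The relay repeats each received bit one step later, and the users compute the hull themselves. By (6), $F(\rho',1)\ge1-H(\rho')$. Letting $\rho'\downarrow\rho$ and using Theorem 1(b), we get $\Gamma_c=\Gamma_b=1-H(\rho)$. □

**Example.** Let $\rho=\rho_1=\cdots=\rho_L=1/4$, so that $\ell=3$ and $D=0.1887\ldots$. The condition $D\le D^*(\rho)$ reads $J_t(1/4)\ge(t-3)D/3$ for all $t\ge4$.

For $t\ge7$, it follows from (6), because $(2t+3)D>3$. For $t=4,5,6$, the values of $\mathbb E2^{-m_t}$ are $15/32$, $3/8$ and $9/32$. Taking $z=1$ gives $J_t(1/4)>0.093$, $0.165$ and $0.330$, respectively, which suffices. Hence

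$$C_b=\frac{1-H(1/4)}{3(L-1)}.$$

For general $D$, compare (7) with Theorem 1(c), and note that the term $t=1$ of (7) is $D$. The two bounds differ only in that the optimal list-decoding rate $R_t(\rho)$ replaces its random-coding lower bound $J_t(\rho)/(t-1)$ from [6]. If that lower bound is tight at $\rho$ for every $t\ge2$, then $\Gamma_b=F(\rho,D)$ for every $D$. For $t=2$, this asks whether the binary Gilbert–Varshamov bound is tight. Theorems 1 and 2 use no such assumption.

## 5 Conclusion

With restricted users and a causal relay, the random-noise capacity of the binary MWRC survives worst-case uplink errors only when the downlinks are noiseless. For weak downlinks, the capacity is reduced by exactly the factor $1/\ell(\rho)$ under block timing, and asymptotically by the factor $\kappa(\rho)$ under causal timing. We have not determined the exact capacity for $D^*(\rho)<D<1$ under block timing, or for fixed $0<D<1$ under causal timing.
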